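# Stein's Phenomenon under a Variance Constraint with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of expected return under a variance constraint, when the mean and covariance of $n\ge 2$ jointly normal variables are estimated from $T>n$ observations and a solution is scored by its true Sharpe ratio. With known covariance, the maximum likelihood (MLE) solution is admissible even if the optimal value is known. We show that this fails with unknown covariance. If the optimal value is confined to a compact subinterval of $(0,\infty)$, a correction along an arbitrary target vector lowers the risk by a positive margin, uniformly over all covariance matrices. In contrast, the MLE solution is admissible on every interval that extends to $0$ or to $\infty$. The same argument shows that Fisher's discriminant rule, with equal samples and a nonsingular pooled covariance, is not minimax at any given positive Mahalanobis distance when $n\ge2$. The improved rules are shown to exist but are not given in closed form.

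*Keywords:* Stochastic optimization, Admissible estimator, Minimax estimator, Unknown covariance, Sharpe ratio, Discriminant analysis

## 1. Introduction

An investor who maximizes expected return under a limit on variance knows neither the mean nor the covariance of the returns, and typically substitutes their sample versions. Davarnia and Cornuéjols [5] asked when such a substitution can be uniformly improved. For a linear objective over a known ellipsoid, with normal data of known covariance, they showed that it cannot, even when the length of the mean vector is given. Basu, Nguyen and Sun [1] proved admissibility for linear objectives over any known compact set. For the investor, however, the ellipsoid is defined by the covariance matrix, so the constraint itself must be estimated.

We settle admissibility for this problem under normality, with more observations than variables, for every interval of possible optimal values. Our main result is that the conclusion of [5] is reversed. If the optimal value is known, or is known to lie between two positive numbers, the plug-in solution is strictly dominated and is not minimax. This happens already with two variables, and it requires no information on the covariance matrix or on the direction of the mean. We also show that neither bound on the optimal value can be dropped.

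## 2. Problem Description

Let $x^1,\dots,x^T$ be independent observations from $\mathcal N(\mu,\Sigma)$ on $\mathbb R^n$, where $T>n$ and $\theta=(\mu,\Sigma)$ is unknown, with $\Sigma\succ0$. Consider the problem

$$\max\{\mu^\top y \;:\; y^\top\Sigma y\le 1\}. \tag{1}$$

Its optimal value is $k=(\mu^\top\Sigma^{-1}\mu)^{1/2}$.

A *solution estimator* is a measurable function $y$ of the observations with values in $\mathbb R^n$. Since the constraint is unknown, we score $y$ by the objective value of the positive multiple of $y$ at which the constraint is tight. This value is the *Sharpe ratio*

$$\mathcal F(\theta,y)=\frac{\mu^\top y}{(y^\top\Sigma y)^{1/2}},\qquad \mathcal F(\theta,0)=0 .$$

The *loss* is $k-\mathcal F(\theta,y)\in[0,2k]$, and the *risk* $\mathcal R(\theta,y)$ is its expectation. For $\Sigma=I$ this is the loss of Example 2 in [5].

Let $\bar x$ be the sample mean, and put

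$$u=\sqrt T\,\bar x,\qquad A=\sum_{t=1}^T x^t(x^t)^\top,\qquad S=A-uu^\top .$$

Substituting the MLE $(\bar x,S/T)$ in (1) gives a positive multiple of $S^{-1}u$. Since $A^{-1}u=S^{-1}u/(1+u^\top S^{-1}u)$, we may take the *MLE solution estimator* to be

$$\hat y=A^{-1}u .$$

By linear equivariance, its risk depends on $\theta$ only through $k$.

For a nonempty interval $\mathcal K\subseteq(0,\infty)$, possibly a single point, let $\Theta_{\mathcal K}=\{\theta: k\in\mathcal K\}$. This set contains every covariance matrix and is invariant under all invertible linear maps, so it favors no direction. The case $\mathcal K=\{k\}$ corresponds to the setting of Proposition 3 in [5].

## 3. Admissibility

An estimator is *inadmissible over* $\Theta_{\mathcal K}$ if another estimator has no larger risk throughout $\Theta_{\mathcal K}$ and smaller risk at some point of it. Otherwise it is *admissible*. It is *minimax* if it minimizes the supremum of the risk over $\Theta_{\mathcal K}$.

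When $\Sigma$ is known, the MLE solution is admissible for each fixed $k$. This is derived in [5] from a theorem of Beran [2].

When $\Sigma$ is unknown, finite-sample improvements are available for other criteria. Kan and Zhou [9] rescale $\hat y$ to increase mean-variance utility, but rescaling leaves $\mathcal F$ unchanged. Frahm and Memmel [6] dominate the sample minimum-variance portfolio when $n\ge4$. Combinations with a fixed target are studied by Tu and Zhou [13] and by Bodnar, Okhrin and Parolya [3], with weights calibrated to estimated or asymptotic optima. We are not aware of an earlier rule that uniformly improves the expected Sharpe ratio of $\hat y$ in finite samples over any of the sets $\Theta_{\mathcal K}$.

**Theorem 1.** *Assume that $T>n\ge2$, and let $\mathcal K\subseteq(0,\infty)$ be a nonempty interval.*

*(i) If $\inf\mathcal K>0$ and $\sup\mathcal K<\infty$, then $\hat y$ is neither admissible nor minimax over $\Theta_{\mathcal K}$.*

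*(ii) If $\inf\mathcal K=0$ or $\sup\mathcal K=\infty$, then $\hat y$ is admissible over $\Theta_{\mathcal K}$.*

The assumption $n\ge2$ is necessary for (i). When $n=1$, the sign of $\bar x$ is the unique Bayes decision for equal weights on $(\mu,\Sigma)=(\pm k,1)$, so $\hat y$ is admissible for every $\mathcal K$.

Part (i) is proved in Section 4 and part (ii) in Section 5. The proofs draw on three classical ideas:

- Giving up full linear equivariance for equivariance under a triangular group goes back to the covariance estimator of James and Stein [8].
- The likelihood ratio (4) below is a block form of the one used by Giri, Kiefer and Stein [7], who proved that Hotelling's test is minimax in the simplest bivariate case. Their problem calls for a prior that makes one level set of the averaged likelihood ratio a sphere. Ours calls for all level sets to be spheres, and Proposition 1 shows that no prior with compact support away from the origin achieves this.
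- Part (ii) adapts the priors of Kiefer and Schwartz [10], together with Stein's use of distant alternatives [12].

## 4. Compact Range of Optimal Values

Throughout this section $T>n\ge2$. Write $n\times n$ matrices in blocks of sizes $1$ and $n-1$. Let $\mathcal P$ be the group of invertible block lower triangular matrices, and let $\mathcal O=O(1)\times O(n-1)$ be its orthogonal subgroup. The *random factor* of a positive definite matrix is its lower Cholesky factor, multiplied on the right by an independent uniform element of $\mathcal O$.

We use Bartlett's decomposition (see [11], Chapters 2 and 3) in the following form. Let $Z$ be an $n\times\nu$ matrix of independent standard normal variables, with $\nu\ge n$, and let $C$ be the random factor of $ZZ^\top$.

- The matrix $C^{-1}Z$ is independent of $C$ and is uniform among matrices with orthonormal rows. If $\nu\ge n+j$, any $j$ of its columns $w^1,\dots,w^j$ have a joint density that is positive on the set $\{\sum_i w^i(w^i)^\top\prec I\}$.
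- The three blocks of $C$ are independent. The entry $C_{11}$ is symmetric with $C_{11}^2\sim\chi^2_\nu$, the vector $C_{21}$ is standard normal, and $C_{22}C_{22}^\top$ is standard Wishart with $\nu-1$ degrees of freedom.

The density of $C$ with respect to Lebesgue measure on $\mathcal P$ is therefore

$$g_\nu(C)\propto|C_{11}|^{\nu-1}\,|\det C_{22}|^{\nu-n}\,e^{-\operatorname{tr}(CC^\top)/2}. \tag{2}$$

For $\delta,w\in\mathbb R^n$, define

$$\Phi(\delta,w)=\int_{\mathcal P}e^{\delta^\top Dw}\,g_{T+1}(D)\,dD . \tag{3}$$

Put

$$\alpha=\tfrac{T+1}2,\qquad\beta=\tfrac{T-n+1}2,\qquad\gamma=\tfrac{n-1}2,$$

$$s_1=\tfrac12\delta_1^2,\qquad s_2=\tfrac12(\|\delta\|^2-\delta_1^2),\qquad t_1=w_1^2,\qquad t_2=\|w\|^2-w_1^2 .$$

The three blocks of $D$ contribute independent factors to (3). For the last block, $D_{22}^\top(\delta_2,\dots,\delta_n)^\top$ is spherically distributed with squared length $2s_2\chi^2_T$. Expanding the exponentials and inserting chi-square moments gives

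$$\Phi(\delta,w)={}_1F_1(\alpha;\tfrac12;s_1t_1)\;e^{s_2t_1}\;{}_1F_1(\beta+\gamma;\gamma;s_2t_2). \tag{4}$$

Here ${}_1F_1(p;q;z)=\sum_j\frac{(p)_j}{(q)_j}\frac{z^j}{j!}$, and $(p)_j$ is the rising factorial.

**Proposition 1.** *Let $\lambda$ be a nonzero finite positive measure on $\mathbb R^n$ whose support is compact and does not contain $0$. Then $\Phi_\lambda(w)=\int\Phi(\delta,w)\,\lambda(d\delta)$ is not a function of $\|w\|$ on any neighborhood of the origin.*

*Proof.* Suppose that it is. Regard $\lambda$ as a measure in the variables $(s_1,s_2)$. Its support is a compact subset of $\{s_1,s_2\ge0,\ s_1+s_2\ge\sigma\}$ for some $\sigma>0$. Let $m_{ij}=\int s_1^is_2^j\,d\lambda$.

*Step 1: a relation between moments.* Let $P_{ij}(t_1,t_2)$ be the coefficient of $s_1^is_2^j$ in (4). It is homogeneous of degree $i+j$ and has degree exactly $j$ in $t_2$. Hence the polynomials $P_{ij}$ with $i+j=d$ are linearly independent. By assumption, $\sum_{i+j=d}m_{ij}P_{ij}$ is a multiple of $(t_1+t_2)^d$. This determines the vector $(m_{ij})_{i+j=d}$ up to a scalar.

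We exhibit one solution. Take independent $V\sim\mathrm{Beta}(\gamma,\beta)$ and $U\sim\mathrm{Beta}(\frac12,\alpha-\frac12)$, and set $(s_1,s_2)=((1-V)U,\,V)$. Averaging over $U$ turns the first factor of (4) into $e^{(1-V)t_1}$. Averaging over $V$ then turns the whole product into $e^{t_1+t_2}$. The moments of this distribution are

$$\frac{(\frac12)_i\,(\beta)_i\,(\gamma)_j}{(\alpha)_i\,(\beta+\gamma)_{i+j}} .$$

In each total degree, the $m_{ij}$ are proportional to these numbers. Therefore

$$(i+\tfrac12)(i+\beta)\,m_{i,j+1}=(i+\alpha)(j+\gamma)\,m_{i+1,j}\qquad(i,j\ge0).$$

With $\vartheta_l=s_l\,\partial/\partial s_l$, define

$$\mathcal D\psi=s_2(\vartheta_1+\tfrac12)(\vartheta_1+\beta)\psi-s_1(\vartheta_1+\alpha)(\vartheta_2+\gamma)\psi .$$

The moment relation says that $\int\mathcal D\psi\,d\lambda=0$ for every monomial $\psi$. Since the support is compact, the same holds for every entire function $\psi$. We reach a contradiction by finding an entire $\psi$ with $\mathcal D\psi>0$ on the support.

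*Step 2: reduction to one variable.* Let $\psi=h(X)e^{-Y}$, where $X=\tau s_1$, $Y=\tau s_2$, $\tau>0$, and $h$ is entire. Writing $\vartheta=X\,d/dX$, we obtain

$$\tau e^{Y}\mathcal D\psi=Y\,\mathcal Mh-\gamma X(\vartheta+\alpha)h, \tag{5}$$

where

$$\mathcal Mh=(\vartheta+\tfrac12)(\vartheta+\beta)h+X(\vartheta+\alpha)h .$$

Suppose that, for some $X_0>0$,

$$\mathcal Mh>0\ \text{ on }[0,\infty),\qquad(\vartheta+\alpha)h<0\ \text{ on }[X_0,\infty). \tag{6}$$

Then (5) is positive whenever $X\ge X_0$ and $Y\ge 0$. At points of the support with $X\le X_0$, we have $Y\ge\tau\sigma-X_0$. On $[0,X_0]$ the function $\mathcal Mh$ has a positive minimum, and the last term of (5) is bounded. So (5) is positive on the whole support when $\tau$ is large.

*Step 3: construction of $h$.* For $n\ge3$, take $h=e^{-X}$. Since $\alpha-\beta=n/2$,

$$\mathcal Mh=\tfrac12\big(\beta+(n-3)X\big)e^{-X},\qquad(\vartheta+\alpha)h=(\alpha-X)e^{-X},$$

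and (6) holds.

For $n=2$ we have $\alpha=\beta+1$, so $\mathcal M$ factors as

$$\mathcal Mh=(\vartheta+\beta)(\vartheta+\tfrac12+X)h .$$

Define the entire functions

$$P(X)=\int_0^1t^{\beta-1}e^{-Xt}\,dt,\qquad h(X)=\int_0^1t^{-1/2}e^{-X(1-t)}P(Xt)\,dt .$$

For $X>0$ we have $X^{1/2}e^Xh(X)=\int_0^Xz^{-1/2}e^zP(z)\,dz$. Differentiating gives $(\vartheta+\frac12+X)h=P$. Also $(\vartheta+\beta)P=e^{-X}$, and hence $\mathcal Mh=e^{-X}>0$.

Put $c=\beta+\frac12$. As $X\to\infty$, we have $P(X)=\Gamma(\beta)X^{-\beta}+O(e^{-X})$. Repeated integration by parts then gives

$$h(X)=\Gamma(\beta)X^{-\beta-1}\Big(1+\frac cX+\frac{c(c+1)}{X^2}+O(X^{-3})\Big).$$

Consequently,

$$(\vartheta+\alpha)h=P-(X-c)h=-c\,\Gamma(\beta)X^{-\beta-2}\big(1+O(X^{-1})\big).$$

This is negative for large $X$, so (6) holds. □

We now describe the dominating estimators. Fix a *target* $y^0\ne0$, and let

$$r=u^\top A^{-1}u,\qquad r_0=\frac{(u^\top y^0)^2}{(y^0)^\top Ay^0}.$$

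The ratios $r/(1-r)$ and $r_0/(1-r_0)$ are the squared sample Sharpe ratios of $\hat y$ and $y^0$. Let $\mathcal C$ be the space of continuous real functions with compact support in $\Omega=\{(r_0,r):0<r_0<r<1\}$, extended by zero. For $\rho\in\mathcal C$, define

$$\tilde y_\rho=\hat y+\rho(r_0,r)\,\frac{u^\top y^0}{(y^0)^\top Ay^0}\,y^0 . \tag{7}$$

The factor $\rho$ may take either sign.

**Proposition 2.** *Assume that $T>n\ge2$ and $0<a\le b<\infty$. There exist $\rho\in\mathcal C$ and $\varepsilon>0$, depending only on $n,T,a,b$, such that for every target $y^0\neq0$,*

$$\mathcal R(\theta,\tilde y_\rho)\le\mathcal R(\theta,\hat y)-\varepsilon\qquad\text{for all }\theta\in\Theta_{[a,b]} .$$

*Proof. Step 1: removing the covariance matrix.* For an invertible $M$, the substitution $x^t\mapsto Mx^t$, $y^0\mapsto M^{-\top}y^0$ replaces $\tilde y_\rho$ by $M^{-\top}\tilde y_\rho$. It preserves $k$ and the loss. Moreover, (7) does not depend on the scale of $y^0$. We may therefore assume that $\Sigma=I$ and $y^0=e_1$. The only remaining parameter is $\delta=\sqrt T\mu$, which ranges over the compact set

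$$K=\{\delta:\sqrt Ta\le\|\delta\|\le\sqrt Tb\}.$$

Let $C$ be the random factor of $A$, and let $v=C^{-1}u$. Since $C^{-\top}e_1=e_1/C_{11}$ and $v_1=u_1/C_{11}$, we have

$$r=\|v\|^2,\qquad r_0=v_1^2,\qquad\tilde y_\rho=C^{-\top}(v+\rho v_1e_1).$$

An orthogonal change of basis in $\mathbb R^T$ makes $u$ the first column of the data matrix without changing $A$. Hence, when $\delta=0$, the matrix $C$ has density $g_T$ and is independent of $v$. The vector $v$ has a density $p$ that is positive on the open unit ball. The likelihood ratio of a general $\delta$ is $e^{\delta^\top Cv-\|\delta\|^2/2}$.

Let $\varphi_\delta(y)=\delta^\top y/\|y\|$, and let $\mathbb E$ denote expectation over $C\sim g_T$. Then

$$\sqrt T\big(k-\mathcal R(\theta,\tilde y_\rho)\big)=e^{-\|\delta\|^2/2}\int\mathbb E\Big[\varphi_\delta\big(C^{-\top}(v+\rho v_1e_1)\big)\,e^{\delta^\top Cv}\Big]p(v)\,dv .$$

*Step 2: first-order expansion.* Replace $\rho$ by $\tau\rho$. As $\tau$ varies, the argument of $\varphi_\delta$ moves in the direction $e_1/C_{11}$, and its norm stays above $\sqrt{r-r_0}/\|C\|$. On the support of $\rho$, the difference $r-r_0$ is bounded away from zero. For $j=1,2$, the $j$th derivative in $\tau$ of the term $\varphi_\delta(\cdot)$ is therefore at most a constant times $(\|C\|/|C_{11}|)^j$. Since $T\ge3$, formula (2) shows that

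$$\mathbb E\big[(\|C\|/|C_{11}|)^j\,e^{\sqrt Tb\|C\|}\big]<\infty .$$

Thus, uniformly for $\delta\in K$,

$$\sqrt T\big(\mathcal R(\theta,\hat y)-\mathcal R(\theta,\tilde y_{\tau\rho})\big)=\tau\,G_\rho(\delta)+O(\tau^2), \tag{8}$$

where

$$G_\rho(\delta)=e^{-\|\delta\|^2/2}\int\rho(v_1^2,\|v\|^2)\,v_1H(\delta,v)\,p(v)\,dv,$$

$$H(\delta,v)=\mathbb E\Big[\frac{e_1^\top\Pi_y\delta}{C_{11}\|y\|}\,e^{\delta^\top Cv}\Big],\qquad y=C^{-\top}v .$$

Here $\Pi_y$ is the orthogonal projection onto $y^\perp$. By dominated convergence, $H$ is continuous for $v\neq0$. Since the law of $C$ is invariant under right multiplication by $\mathcal O$, the product $v_1H(\delta,v)$ depends on $v$ only through $(v_1^2,\|v\|^2)$.

By (8), it suffices to find $\rho\in\mathcal C$ with $G_\rho>0$ on $K$. Suppose that there is none. Then the linear subspace $\{G_\rho:\rho\in\mathcal C\}$ of the continuous functions on $K$ is disjoint from the open cone of strictly positive functions. By the Hahn–Banach and Riesz theorems, some nonzero finite positive measure on $K$ annihilates every $G_\rho$. Multiply this measure by $e^{-\|\delta\|^2/2}$ and call the result $\lambda$. Since $\rho$ is arbitrary,

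$$H_\lambda(v):=\int H(\delta,v)\,\lambda(d\delta)=0\qquad\text{whenever }0<v_1^2<\|v\|^2<1 . \tag{9}$$

*Step 3: expressing $H$ through $\Phi$.* The standard normal distribution on $y^\perp$ has covariance $\Pi_y$. Therefore

$$e_1^\top\Pi_y\delta=(2\pi)^{-(n-1)/2}\int_{y^\perp}z_1(\delta^\top z)\,e^{-\|z\|^2/2}\,dz .$$

The map $\xi\mapsto z=C\xi$ sends $v^\perp$ onto $y^\perp$ and multiplies $(n-1)$-dimensional volume by $|\det C|\,\|y\|/\|v\|$. Also $z_1=C_{11}\xi_1$. It follows that

$$H(\delta,v)=\frac{(2\pi)^{-(n-1)/2}}{\|v\|}\int_{v^\perp}\xi_1\int_{\mathcal P}(\delta^\top C\xi)\,e^{\delta^\top Cv}\,|\det C|\,g_T(C)\,e^{-\|C\xi\|^2/2}\,dC\,d\xi .$$

The double integral converges absolutely, uniformly for $\delta\in K$, by the moment bound of Step 2 with $j=1$.

For fixed $\xi$, let $L$ be the lower Cholesky factor of $I+\xi\xi^\top$, and substitute $D=CL$. Then $\operatorname{tr}(CC^\top)+\|C\xi\|^2=\operatorname{tr}(DD^\top)$. The Jacobian, and the ratios between the block determinants of $C$ and of $D$, depend only on $L$. By (2),

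$$(2\pi)^{-(n-1)/2}\,|\det C|\,g_T(C)\,e^{-\|C\xi\|^2/2}\,dC=q(\xi)\,g_{T+1}(D)\,dD$$

for some $q(\xi)>0$. Integrating over $D$ and $\lambda$ yields

$$H_\lambda(v)=\frac1{\|v\|}\int_{v^\perp}q(\xi)\,\xi_1\,(L^{-1}\xi)^\top\nabla\Phi_\lambda(L^{-1}v)\,d\xi .$$

By (4), we can write $\Phi_\lambda(w)=f(w_1^2,\|w\|^2)$ with $f$ entire. For $\xi\perp v$ we have $(LL^\top)^{-1}v=v$. Hence $L^{-1}v$ has norm $\|v\|$ and is orthogonal to $L^{-1}\xi$. The first coordinates of these two vectors are $v_1/\sqrt{1+\xi_1^2}$ and $\xi_1/\sqrt{1+\xi_1^2}$. Therefore

$$H_\lambda(v)=\frac{2v_1}{\|v\|}\int_{v^\perp}q(\xi)\,\frac{\xi_1^2}{1+\xi_1^2}\;\partial_1f\Big(\frac{v_1^2}{1+\xi_1^2},\,\|v\|^2\Big)\,d\xi . \tag{10}$$

*Step 4: contradiction.* Fix $r\in(0,1)$, and suppose that the entire function $\partial_1f(\cdot,r)$ is not identically zero. It then has a constant nonzero sign on some interval $(0,\eta)$ with $\eta<r$. Choose $v$ with $\|v\|^2=r$ and $0<v_1^2<\eta$. Since $v$ is not parallel to $e_1$, we have $\xi_1\ne0$ almost everywhere on $v^\perp$. So (10) is nonzero, contrary to (9).

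Thus $\partial_1f(\cdot,r)\equiv0$ for every $r\in(0,1)$, and $\Phi_\lambda$ is a function of $\|w\|$ on the unit ball. This contradicts Proposition 1. □

Proposition 2 implies Theorem 1(i). The risk of $\hat y$ is bounded on $\Theta_{[a,b]}$, so a uniform margin rules out minimaxity as well as admissibility.

**Example 1.** Let the $x^t$ be excess returns on $n\ge2$ assets, and let $y^0$ be the equally weighted portfolio. Suppose that an investor regards the best attainable Sharpe ratio as lying between two positive numbers. By Proposition 2, the investor can add a position in $y^0$ to the sample tangency portfolio and obtain a strictly higher expected Sharpe ratio in every such normal market. The coefficient $\rho$ of this position depends only on the squared sample Sharpe ratios of the two portfolios.

## 5. Noncompact Range of Optimal Values

In this section we show that both bounds in Proposition 2 are needed. The argument introduces one fictitious observation, after which the priors of Kiefer and Schwartz [10] apply.

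**Proposition 3.** *Assume that $T>n$, and that the interval $\mathcal K$ satisfies $\inf\mathcal K=0$ or $\sup\mathcal K=\infty$. If $\mathcal R(\theta,y)\le\mathcal R(\theta,\hat y)$ for all $\theta\in\Theta_{\mathcal K}$, then $y$ is almost everywhere a positive multiple of $\hat y$.*

*Proof.* Let $z\sim\mathcal N(0,\Sigma)$ be independent of the sample. For fixed $y\ne0$ we have $\mathbb E[z\mid y^\top z]=\Sigma y\,(y^\top z)/(y^\top\Sigma y)$. Hence

$$\mathcal F(\theta,y)=\sqrt{\pi/2}\;\mathbb E\big[\mu^\top\Sigma^{-1}z\,\operatorname{sgn}(y^\top z)\big],$$

and this also holds for $y=0$. With $B=A+zz^\top$, the joint density of the sample and $z$ is a constant times

$$(\det\Sigma)^{-(T+1)/2}\exp\big(-\tfrac12\operatorname{tr}(\Sigma^{-1}B)+\sqrt T\mu^\top\Sigma^{-1}u-\tfrac12Tk^2\big).$$

For $c>0$, index parameters by $\eta\in\mathbb R^n$ through $\Sigma^{-1}=I+\eta\eta^\top$ and $\Sigma^{-1}\mu=c\eta$. Then $k^2=c^2\|\eta\|^2/(1+\|\eta\|^2)<c^2$. The measure

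$$\pi_c(d\eta)=(1+\|\eta\|^2)^{-(T+1)/2}\,e^{Tk^2/2}\,d\eta$$

is finite because $T+1>n$. Since $k$ is bounded under $\pi_c$, Fubini's theorem applies, and the integral over $\eta$ is Gaussian. We obtain

$$\int\big(\mathcal R(\theta,y)-\mathcal R(\theta,\hat y)\big)\,d\pi_c=c^2\int W\,e^{c^2T\,u^\top B^{-1}u/2}\,dx^1\cdots dx^T\,dz, \tag{11}$$

where, up to a positive constant independent of $c$,

$$W=e^{-\operatorname{tr}(B)/2}(\det B)^{-1/2}\,z^\top B^{-1}u\,\big(\operatorname{sgn}(\hat y^\top z)-\operatorname{sgn}(y^\top z)\big).$$

Now $z^\top B^{-1}u=\hat y^\top z/(1+z^\top A^{-1}z)$, so $W\ge0$. Suppose that $y$ is not almost everywhere a positive multiple of $\hat y$. Then $W>0$ on a set of positive measure, and (11) is at least $c^2w_0$ for some $w_0>0$ independent of $c$.

If $\inf\mathcal K=0$, choose $c$ with $(0,c)\subseteq\mathcal K$. The left side of (11) is then nonpositive, a contradiction.

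If $\sup\mathcal K=\infty$, choose $a$ with $[a,\infty)\subseteq\mathcal K$. Only parameters with $k<a$ can contribute positively to the left side of (11). That side is therefore at most

$$2a\,e^{Ta^2/2}\int(1+\|\eta\|^2)^{-(T+1)/2}\,d\eta .$$

This bound is independent of $c$, and letting $c\to\infty$ gives a contradiction. □

Proposition 3 proves Theorem 1(ii). Identity (11) also limits the margin in Proposition 2. For $a<b$, taking $c=b$ gives

$$\varepsilon\le2a\,\frac{\pi_b(k<a)}{\pi_b(k\ge a)} .$$

The right side tends to zero as $a\to0$ with $b$ fixed, and as $b\to\infty$ with $a$ fixed.

## 6. Linear Discrimination

The direction $\Sigma^{-1}\mu$ that solves (1) also underlies discriminant analysis. Suppose that $N$ observations are available from each of $\mathcal N(\mu_1,\Sigma)$ and $\mathcal N(\mu_2,\Sigma)$, with all parameters unknown. Let $\bar x_1,\bar x_2$ be the sample means and $S$ the pooled scatter matrix. *Fisher's rule* assigns a new observation $x$ to the first population when

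$$\big(x-\tfrac12(\bar x_1+\bar x_2)\big)^\top S^{-1}(\bar x_1-\bar x_2)>0 .$$

Its two error probabilities are equal and depend only on the Mahalanobis distance $\Delta$ between the populations. Das Gupta [4] established minimax properties of this rule among affine invariant rules. Kiefer and Schwartz [10] studied its admissibility with unrestricted parameters. Proposition 1 decides whether it is minimax among all rules.

**Proposition 4.** *Assume that $2N-2\ge n\ge2$ and $0<a\le b<\infty$. There exist $\varepsilon>0$ and a possibly randomized rule whose two error probabilities are both smaller than those of Fisher's rule by at least $\varepsilon$, for all $\mu_1,\mu_2,\Sigma$ with $\Delta\in[a,b]$. In particular, Fisher's rule is not minimax for any given $\Delta>0$.*

*Proof.* Put $T=2N-1$, $\kappa=(2N+1)^{-1/2}$, and

$$u=\sqrt{\tfrac N2}\,(\bar x_1-\bar x_2),\qquad z=\Big(1+\frac1{2N}\Big)^{-1/2}\Big(x-\frac{\bar x_1+\bar x_2}2\Big).$$

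Then $u$, $z$ and $S$ are independent, and $S$ is Wishart with $T-1$ degrees of freedom. With $m=\sqrt{N/2}\,(\mu_1-\mu_2)$, we have $u\sim\mathcal N(m,\Sigma)$ and $z\sim\mathcal N(\pm\kappa m,\Sigma)$. The sign indicates the population of $x$.

Let $D$ be the random factor of $S+uu^\top+zz^\top$, and put $w=D^{-1}u$ and $\zeta=D^{-1}z$. A lower triangular transformation of the data with positive diagonal leaves $(w,\zeta)$ unchanged. We may therefore take $\Sigma=I$, with $m=\delta$ in the compact set

$$K=\{\delta:\sqrt{N/2}\,a\le\|\delta\|\le\sqrt{N/2}\,b\}.$$

Consider rules that choose the first population with probability $(1+\chi(w,\zeta))/2$, where $\chi$ is measurable, odd in $\zeta$, and takes values in $[-1,1]$. Two applications of the Sherman–Morrison formula show that Fisher's rule is $\chi_0=\operatorname{sgn}(w^\top\zeta)$.

Both error probabilities of such a rule equal $(1-E_\chi(\delta))/2$, where $E_\chi(\delta)$ is the mean of $\chi$ when $x$ comes from the first population. Let $\mathbb E_0$ denote expectation at $\delta=0$. Under $\mathbb E_0$, the matrix $D$ has density $g_{T+1}$ and is independent of $(w,\zeta)$. Using the symmetry $\zeta\mapsto-\zeta$, we obtain

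$$E_\chi(\delta)=\tfrac12e^{-(1+\kappa^2)\|\delta\|^2/2}\;\mathbb E_0\Big[\chi(w,\zeta)\big(\Phi(\delta,w+\kappa\zeta)-\Phi(\delta,w-\kappa\zeta)\big)\Big].$$

The functions $E_\chi-E_{\chi_0}$ form a convex set of continuous functions on $K$. If one of them is strictly positive, the proof is complete. Otherwise, separation from the cone of strictly positive functions gives a nonzero finite positive measure $\lambda$ on $K$ such that $\chi_0$ maximizes $\mathbb E_0[\chi\Psi]$, where

$$\Psi(w,\zeta)=\Phi_\lambda(w+\kappa\zeta)-\Phi_\lambda(w-\kappa\zeta).$$

The exponential factor has been absorbed into $\lambda$.

The function $\operatorname{sgn}\Psi$ is an allowed choice of $\chi$, so $(w^\top\zeta)\Psi\ge0$ almost surely. Since $T+1\ge n+2$, the pair $(w,\zeta)$ has a positive density near the origin. By continuity, the inequality holds at every point of a neighborhood of the origin. Hence $\Psi=0$ at the points of that neighborhood where $w^\top\zeta=0$.

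Any two short vectors of equal length can be written as $w\pm\kappa\zeta$ with $w^\top\zeta=0$. Thus $\Phi_\lambda$ is a function of the norm near the origin, contrary to Proposition 1. □

We close with the limits of these results. Propositions 2 and 4 obtain the improved rules by separation. They give neither a formula for these rules nor a numerical lower bound on $\varepsilon$, and the improvement may be small. Additional inequality constraints in (1), such as a ban on short sales, generally destroy the equivariance used in Section 4 and are not covered.

## Reference

[1] Basu, A., Nguyen, T., Sun, A., 2021. Admissibility of solution estimators for stochastic optimization. SIAM Journal on Mathematics of Data Science 3, 31–51.

[2] Beran, R., 1996. Stein estimation in high dimensions: a retrospective. In: Brunner, E., Denker, M. (Eds.), Madan Puri Festschrift. VSP, Zeist, pp. 91–110.

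[3] Bodnar, T., Okhrin, Y., Parolya, N., 2016. Optimal shrinkage-based portfolio selection in high dimensions. arXiv:1611.01958.

[4] Das Gupta, S., 1965. Optimum classification rules for classification into two multivariate normal populations. The Annals of Mathematical Statistics 36, 1174–1184.

[5] Davarnia, D., Cornuéjols, G., 2017. From estimation to optimization via shrinkage. Operations Research Letters 45, 642–646.

[6] Frahm, G., Memmel, C., 2010. Dominating estimators for minimum-variance portfolios. Journal of Econometrics 159, 289–302.

[7] Giri, N., Kiefer, J., Stein, C., 1963. Minimax character of Hotelling's $T^2$ test in the simplest case. The Annals of Mathematical Statistics 34, 1524–1535.

[8] James, W., Stein, C., 1961. Estimation with quadratic loss. In: Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability, Vol. 1. University of California Press, pp. 361–379.

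[9] Kan, R., Zhou, G., 2007. Optimal portfolio choice with parameter uncertainty. Journal of Financial and Quantitative Analysis 42, 621–656.

[10] Kiefer, J., Schwartz, R., 1965. Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. The Annals of Mathematical Statistics 36, 747–770.

[11] Muirhead, R. J., 1982. Aspects of Multivariate Statistical Theory. Wiley.

[12] Stein, C., 1956. The admissibility of Hotelling's $T^2$-test. The Annals of Mathematical Statistics 27, 616–623.

[13] Tu, J., Zhou, G., 2011. Markowitz meets Talmud: a combination of sophisticated and naive diversification strategies. Journal of Financial Economics 99, 204–215.
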